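# A universal cutoff window for the sample complexity of quantum state discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Leditzky characterized the worst-case sample complexity $k_{\rm wc}(\epsilon)$ of quantum state discrimination by a generalized Dobrushin coefficient, up to a factor depending on the error $\epsilon$. We study how much of this factor can be removed. For any finite family of distinct mixed states in dimension $d$, let $t_{\rm rel}=(1-\max_{x\ne y}\operatorname{tr}\sqrt{\rho_x}\sqrt{\rho_y})^{-1}$ and $t_*=t_{\rm rel}\log(d\,t_{\rm rel})$. We prove that
$$\sqrt{k_{\rm wc}(1-\epsilon)}\ \ge\ \sqrt{k_{\rm wc}(\epsilon)}-C\sqrt{t_*\log(1/\epsilon)}\qquad(0<\epsilon\le\tfrac12).$$
This is a strong converse with Gaussian decay, and it needs no symmetry. When $k=k_{\rm wc}(\frac12)\gg t_*$, the family has a cutoff and the Dobrushin estimate is asymptotically exact. We also construct geometrically uniform pure state ensembles that attain the bound up to a constant. In these examples $t_{\rm rel}$ and $k$ are polynomially bounded in $d$, and $\log(1/\epsilon)$ ranges from a large constant to a small multiple of $k/t_*$. The main tool is an inequality that exchanges the order of the Petz–Rényi divergence for additional copies.

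## I. Introduction

Let $\rho_1,\dots,\rho_n$, with $n\ge2$, be distinct states on $\mathbb C^d$. The worst-case success probability and sample complexity of discriminating them are
$$p_{\rm wc}(t)=\max_{\{M_x\}}\min_x\operatorname{tr}(M_x\rho_x^{\otimes t}),\qquad k_{\rm wc}(\epsilon)=\min\{t:p_{\rm wc}(t)\ge1-\epsilon\},$$
where $\{M_x\}$ ranges over measurements. An ensemble is geometrically uniform (GU) if it is one orbit of a finite unitary group, with the uniform prior. For such ensembles, averaging the measurement shows that $k_{\rm wc}$ equals the minimum-error sample complexity $k_{\min}$.

Zhou and Leditzky [1] related these quantities to mixing times and determined them up to $\Theta_\epsilon(1)$ factors for $\epsilon<\frac12$. They proposed cutoff as a direction for further work. A sequence of ensembles has a *cutoff* if $k_{\rm wc}(\epsilon)/k_{\rm wc}(\frac12)\to1$ for every fixed $\epsilon\in(0,1)$.

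Sharp transitions are known for particular ensembles, including dihedral coset states [2] and stabilizer states [3]. Those proofs locate the transition explicitly. Strong converses for classical-quantum channels, such as [4], compare a rate with a capacity. They do not control an ensemble whose transition lies far from the capacity bound.

Classical results can establish a sharp transition without locating it. Tillich and Zémor did so for codes [5]. For Markov chains there are criteria based on curvature and varentropy [6–8]. Recently Blachar, Hermon and Salez [9] gave a cutoff criterion for random walks on abelian groups, together with walks that satisfy the product condition but have no cutoff. Through [1], such results apply to pure ensembles generated by abelian groups, and we claim nothing new about the occurrence of cutoff for those walks.

A general ensemble has no such classical reduction. We bound the transition window for every ensemble and every error level, and we construct examples with matching tails.

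## II. Overview of main results

Logarithms are natural unless indicated. The symbols $c,C,C_0,C_1,\dots$ denote positive absolute constants. Define
$$\mu=\max_{x\ne y}\operatorname{tr}\sqrt{\rho_x}\sqrt{\rho_y},\qquad t_{\rm rel}=\frac1{1-\mu},\qquad t_*=t_{\rm rel}\log(d\,t_{\rm rel}),\qquad k=k_{\rm wc}(\tfrac12).$$
The *relaxation time* $t_{\rm rel}$ is within a factor of two of $1/(1-F_{\max})$, where $F_{\max}$ is the largest pairwise squared fidelity.

### A. From stability to a Gaussian window

The median argument of [1] gives $k_{\rm wc}(\epsilon)=O(\log\frac1\epsilon)\,k_{\rm wc}(\frac13)$. Our first result makes the dependence additive and extends it to arbitrarily small success probabilities.

**Theorem 1.** *For every finite family of distinct states and every $\epsilon\in(0,\frac12]$,*
$$\sqrt{k_{\rm wc}(\epsilon)}-\sqrt{k_{\rm wc}(1-\epsilon)}\le C\sqrt{t_*\log(1/\epsilon)}.\tag{1}$$

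Since $k_{\rm wc}(1-\epsilon)\le k\le k_{\rm wc}(\epsilon)$, the quantity
$$2\exp\big(-c(\sqrt t-\sqrt k)^2/t_*\big)\tag{2}$$
bounds $p_{\rm wc}(t)$ for $t\le k$, and it bounds $1-p_{\rm wc}(t)$ for $t\ge k$.

### B. Asymptotically exact Dobrushin estimates

The generalized Dobrushin coefficients $\tilde\kappa_{\rm gen}$ and $\kappa_{\rm gen}$ of [1] are recalled in Section III.

**Corollary 2.** *A sequence of ensembles with $k/t_*\to\infty$ has a cutoff, and for every fixed $\epsilon\in(0,1)$,*
$$k_{\rm wc}(\epsilon)=\frac{1+o(1)}{1-\tilde\kappa_{\rm gen}}.$$
*For GU pure state ensembles the same holds for $k_{\min}$ and $\kappa_{\rm gen}$.*

For instance, this applies to every family of $2^{\omega(m^2)}$ states on $m$ qubits whose pairwise fidelities are bounded away from one.

### C. Ensembles attaining the window

**Theorem 3.** *There are absolute constants $c,\epsilon_0,B_0>0$, with $e^{-cB_0}\le\epsilon_0<\frac12$, such that the following holds. Let $m,B,\tau$ be integers with $B_0\le B\le2^m$ and $1\le\tau\le2^m$. There is a GU pure state ensemble with*
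$$\log d=\Theta(m),\qquad t_{\rm rel}=\Theta(\tau),\qquad k=\Theta(Bt_*),$$
*such that, for all $\epsilon\in[e^{-cB},\epsilon_0]$,*
$$\min\Big\{\sqrt{k_{\min}(\epsilon)}-\sqrt k,\ \sqrt k-\sqrt{k_{\min}(1-\epsilon)}\Big\}\ge c\sqrt{t_*\log(1/\epsilon)}.\tag{3}$$

Fixing $B$ and letting $m\to\infty$ gives ensembles with $k/t_{\rm rel}\to\infty$ and no cutoff. Thus no constant lower bound on $k/t_*$, however large, can replace the hypothesis of Corollary 2.

### D. Exchanging Rényi order for copies

Fix an integer $T\ge1$ and a prior $q$. Keeping each of $T$ copies with probability $u$, and flagging the others as erased, gives the states
$$\rho_{x,u}=\big(u\rho_x\oplus(1-u)\big)^{\otimes T},\qquad\sigma_u=\sum_yq_y\rho_{y,u}.$$
Let $D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\operatorname{tr}\rho^\alpha\sigma^{1-\alpha}$, with $D_1$ the relative entropy.

**Theorem 4.** *Suppose $\rho_y\ge I/R$ for all $y$, and put $L=\log(16RT)$. If $u,b>0$ and $u'=u+8Lb\le\frac12$, then for every $x$,*
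$$D_{1-b}(\rho_{x,u'}\|\sigma_{u'})\ge D_{1+b}(\rho_{x,u}\|\sigma_u)-4.\tag{4}$$

Orders above one govern converse bounds, while orders below one govern achievability. Inequality (4) passes from the former to the latter at the price of a few more copies.

### E. Summary of results in a table

| Ensemble type | Result |
|---|---|
| Arbitrary mixed states, worst-case error | Gaussian window (1) |
| Arbitrary mixed states with $k\gg t_*$ | Cutoff at $(1-\tilde\kappa_{\rm gen})^{-1}$ |
| $t_{\rm rel}=O(1)$ and $\log n\gg\log^2d$ | Cutoff (Corollary 9) |
| Phase states of Theorem 3 | Both tails attain (1) up to a constant, in the stated range |

### F. Organization of this article

Section III lists the known facts that we use. Section IV proves Theorem 4. Section V proves Theorem 1 and its corollaries, and Section VI constructs the examples.

## III. Preliminaries

### A. Discrimination and Gram matrices

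By the minimax theorem, $p_{\rm wc}(t)$ is the minimum over priors of the optimal average success probability [10].

Consider weighted states $S_xS_x^\dagger$ of total trace one, with block Gram matrix $G=[S_x^\dagger S_y]_{x,y}$. The pretty good measurement (PGM) satisfies
$$p_{\rm PGM}=\sum_x\|(\sqrt G)_{xx}\|_2^2=1-\sum_{x\ne y}\|(\sqrt G)_{xy}\|_2^2.\tag{5}$$
This follows from $\sqrt G=V^\dagger(VV^\dagger)^{-1/2}V$ with $V=[S_1\cdots S_n]$. As in [1], we combine it with the Powers–Størmer inequality $\|\sqrt A-\sqrt B\|_2^2\le\|A-B\|_1$ [11]. For every positive semidefinite block-diagonal $\mathcal D$, this gives
$$1-p_{\rm PGM}\le\|G-\mathcal D\|_1.\tag{6}$$

The divergence $D_\alpha$ satisfies data processing for $0<\alpha\le2$ [12]. If $A,B\ge0$ and $\Pi$ projects onto the positive part of $A-B$, then [13]
$$\operatorname{tr}A(I-\Pi)+\operatorname{tr}B\Pi\le\operatorname{tr}A^{1-b}B^b\qquad(0<b<1).\tag{7}$$

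### B. Dobrushin coefficients

Let $\Phi_s(Y)=[Y_{xy}(\sqrt{\rho_x}\sqrt{\rho_y})^{\otimes s}]_{x,y}$. Let $\eta_s$ be the supremum of $\|(\Phi_s\otimes{\rm id})(Y)\|_1/\|Y\|_1$ over all reference systems and all nonzero Hermitian $Y$ with vanishing diagonal blocks. Then
$$1-\tilde\kappa_{\rm gen}=\sup_{s\ge1}\frac{1-\eta_s}{s}.$$
The proof of the worst-case theorem in [1] gives
$$\eta_s\le1,\qquad\eta_{s+t}\le\eta_s\eta_t,\qquad\eta_s\le2\sqrt{1-p_{\rm wc}(s)}.\tag{8}$$
For GU pure states, $\kappa_{\rm gen}$ is obtained by dropping the reference system and restricting $Y$ to the Hecke algebra of group-invariant matrices. The restricted coefficients also satisfy (8).

### C. Phase states and binomial tails

Let $\nu$ be a probability measure on a finite set $\mathcal X$, and let $\phi:\mathcal X\to\mathbb F_2^r$. Consider the states
$$|\psi_z\rangle=\sum_x\sqrt{\nu(x)}(-1)^{z\cdot\phi(x)}|x\rangle,\qquad z\in\mathbb F_2^r.\tag{9}$$
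Let $Z_t$ be the sum of $t$ independent samples of $\phi(x)$ with $x\sim\nu$. The optimal success probability is the squared fidelity between the law of $Z_t$ and the uniform law [1]. If $\delta_t$ is their total variation distance, then
$$(1-\delta_t)^2\le p_{\rm wc}(t)\le1-\delta_t^2.\tag{10}$$

We also use the reverse Chernoff bound [14]. Let $W$ be binomial with success probability at most $\frac12$ and mean $\bar w$. If $0<\theta\le\frac12$ and $\theta^2\bar w\ge3$, then for either sign,
$$\Pr[\pm(W-\bar w)\ge\theta\bar w]\ge e^{-9\theta^2\bar w}.\tag{11}$$

## IV. Rényi divergences under erasures

The proof of Theorem 4 varies the order and the erasure rate together. This follows Gross's approach to hypercontractivity [15]; see also Samorodnitsky's comparison of noise and erasures [16]. The difficulty is that $\sigma_u$ is correlated and does not commute with $\rho_{x,u}$.

### A. An operator chain rule

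The first lemma is a noncommutative counterpart of the approximate chain rule of Pedrotti and Salez [8]. Its resolvent identity is familiar from stability results for data processing [17]. Write $f_\beta(z)=(z^\beta-1)/\beta$ and $f_0=\log$.

**Lemma 5.** *Let $A,B$ be positive definite matrices with $R^{-1}A\le B\le RA$. Let $P$ be an orthogonal projection that commutes with $A$ and satisfies $P(B-A)P=0$. For $|\beta|\le\frac12$ and $\zeta=P\zeta$, put*
$$\delta=\langle\zeta,(f_\beta(A)-f_\beta(B))\zeta\rangle.$$
*Then $\delta\ge0$, and for every $K>1$,*
$$\|(f_{\beta/2}(B)-f_{\beta/2}(A))\zeta\|^2\le4\delta\log K+\frac{16R}K\langle\zeta,A^\beta\zeta\rangle.$$

*Proof.* Let $c_\beta=\sin(\pi\beta)/(\pi\beta)\in[\frac12,1]$, with $c_0=1$. Put $H=B-A$ and
$$W_s=(A+s)^{-1}-(B+s)^{-1}=(B+s)^{-1}H(A+s)^{-1}.$$
All integrals below are over $s\in(0,\infty)$. Integrating the identity $c_\beta\int s^\beta(z+s)^{-2}ds=z^{\beta-1}$ in $z$ gives
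$$f_\beta(B)-f_\beta(A)=c_\beta\int s^\beta W_s\,ds.\tag{12}$$
Next,
$$W_s(B+s)W_s=(A+s)^{-1}H(A+s)^{-1}-W_s.$$
The first term on the right has zero expectation in $\zeta$, because $(A+s)^{-1}\zeta$ lies in the range of $P$. Hence
$$\delta=c_\beta\int s^\beta\|(B+s)^{1/2}W_s\zeta\|^2ds\ge0.$$

Let $\Pi_s$ be the spectral projection of $B$ on $[s/(K-1),\infty)$. Computing on each eigenspace of $B$,
$$\int\Pi_s(B+s)^{-1}ds=(\log K)I,\qquad\int(I-\Pi_s)B(B+s)^{-2}ds=I/K.$$
Pairing with a unit vector and applying Cauchy–Schwarz in $s$, the first identity gives
$$\Big\|\int s^{\beta/2}\Pi_sW_s\zeta\,ds\Big\|^2\le\frac{\delta\log K}{c_\beta}.$$
For the remaining part, write $H=B^{1/2}YA^{1/2}$ with $Y=B^{1/2}A^{-1/2}-B^{-1/2}A^{1/2}$. Then $\|Y\|\le2\sqrt R$. The second identity gives, in the same way,
$$\Big\|\int s^{\beta/2}(I-\Pi_s)W_s\zeta\,ds\Big\|^2\le\frac{4R}K\int s^\beta\langle\zeta,A(A+s)^{-2}\zeta\rangle ds=\frac{4R}{Kc_\beta}\langle\zeta,A^\beta\zeta\rangle.$$
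Now apply (12) at $\beta/2$, together with $\|v+w\|^2\le2\|v\|^2+2\|w\|^2$. ∎

### B. The relative modular operator

Assume the hypotheses of Theorem 4 and fix $x$. Let $\mathcal K=M_d(\mathbb C)\oplus\mathbb Ce$, where matrices carry the Hilbert–Schmidt inner product and the unit vector $e$ marks an erasure. Define
$$A_y(Y)=\rho_yY\rho_x^{-1},\qquad A_ye=e,\qquad\omega_u=\sqrt u\sqrt{\rho_x}+\sqrt{1-u}\,e.$$
Then $R^{-1}\le A_y\le R$ and $\langle\omega_u,A_y\omega_u\rangle=1$.

Put $\Omega_u=\omega_u^{\otimes T}$ and $\Delta=\sum_yq_yA_y^{\otimes T}$. The operator $\Delta$ preserves each erasure pattern. When $s$ sites are unerased, it acts as $Y\mapsto(\sum_yq_y\rho_y^{\otimes s})Y(\rho_x^{\otimes s})^{-1}$. Therefore
$$\psi(u,\beta):=\log\langle\Omega_u,\Delta^\beta\Omega_u\rangle=-\beta D_{1-\beta}(\rho_{x,u}\|\sigma_u),$$
$$h(u):=\langle\Omega_u,(\log\Delta)\Omega_u\rangle=-D_1(\rho_{x,u}\|\sigma_u).$$
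By data processing, $h$ is nonincreasing.

Let $\Delta_j$ be obtained from $\Delta$ by replacing the $j$th factor of every summand with the identity. Let $P_j$ project site $j$ onto $\omega_u$, and put $Q_j=I-P_j$ and $N_u=\sum_jQ_j$. We use two properties.

- The operators $\Delta$ and $\Delta_j$ agree on their common invariant subspace where site $j$ is erased.
- Lemma 5 applies to $(A,B,P)=(\Delta_j,\Delta,P_j)$. We take $K=16RT$, so its bound reads $4L\delta+\langle\zeta,\Delta_j^\beta\zeta\rangle/T$.

The next lemma replaces one site at a time, in the manner of Marton's coupling argument [18].

**Lemma 6.** *For $u,\gamma\in(0,\frac12]$,*
$$\log\Delta\ge h(u+\gamma)-1-\frac{6L}\gamma N_u.$$
*If also $\gamma\le u$, then*
$$\log\Delta\le h(u-\gamma)+1+\frac{6L}\gamma N_u.$$

*Proof.* Let $\mathcal E_{j,v}(Y)=\langle\omega_v|_jY|\omega_v\rangle_j\otimes I_j$. This map is positive and unital. Fix $j$, and put $\Gamma=\log\Delta_j-\log\Delta$ and $g=\mathcal E_{j,1}(\Gamma)$.

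Operator monotonicity of the logarithm gives $\|g\|\le\|\Gamma\|\le L$. Since $\Gamma$ vanishes when site $j$ is erased, $\mathcal E_{j,v}(\Gamma)=vg$. In particular $P_j\Gamma P_j=ugP_j$, and $g$ commutes with $P_j$. Lemma 5 with $\beta=0$ shows that $g\ge0$ and that every unit vector $\xi$ satisfies
$$\|\Gamma P_j\xi\|^2\le4L\langle\xi,g\xi\rangle+1/T.$$
Decomposing $\xi=P_j\xi+Q_j\xi$, we obtain
$$\begin{aligned}|\langle\xi,(\Gamma-ug)\xi\rangle|&\le2\|Q_j\xi\|\,\|\Gamma P_j\xi\|+2L\|Q_j\xi\|^2\\&\le\frac\gamma{4L}\|\Gamma P_j\xi\|^2+\frac{6L}\gamma\|Q_j\xi\|^2\\&\le\gamma\langle\xi,g\xi\rangle+\frac1T+\frac{6L}\gamma\|Q_j\xi\|^2.\end{aligned}$$
Since $\log\Delta-\mathcal E_{j,v}(\log\Delta)=vg-\Gamma$, it follows that
$$\log\Delta-\mathcal E_{j,u+\gamma}(\log\Delta)\ge-\frac1T-\frac{6L}\gamma Q_j.$$
Apply $\mathcal E_{1,u+\gamma}\cdots\mathcal E_{j-1,u+\gamma}$, which fixes $Q_j$, and sum over $j$. The left side telescopes to $\log\Delta-h(u+\gamma)$. The upper bound follows in the same way with $v=u-\gamma$. ∎

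**Lemma 7.** *Let $0<u\le\frac12$ and $|\beta|\le\frac12$. The unit vector $\xi$ proportional to $\Delta^{\beta/2}\Omega_u$ satisfies*
$$\langle\xi,N_u\xi\rangle\le\tfrac12\big(\beta^2-L\beta\,\partial_u\psi(u,\beta)\big).$$

*Proof.* Put $Z=\langle\Omega_u,\Delta^\beta\Omega_u\rangle$ and $Z_j=\langle\Omega_u,\Delta_j^\beta\Omega_u\rangle$. Let $\delta_j\ge0$ be the quantity in Lemma 5 for $\zeta=\Omega_u$, so that $Z_j-Z=\beta\delta_j$.

Give each site its own parameter $u_j$. Then $Z$ is positive and affine in $u_j\in[0,1]$, and it equals $Z_j$ at $u_j=0$. Consequently
$$Z_j\le\frac Z{1-u}\le2Z,\qquad-u\beta\,\partial_u\psi=\frac{\beta^2}Z\sum_j\delta_j\ge0.$$
Since $Q_j\Delta_j^{\beta/2}\Omega_u=0$, Lemma 5 gives
$$\|Q_j\xi\|^2\le\frac1Z\|(\Delta^{\beta/2}-\Delta_j^{\beta/2})\Omega_u\|^2\le\frac{\beta^2}{4Z}\Big(4L\delta_j+\frac{2Z}T\Big).$$
Sum over $j$ and use $u\le\frac12$. ∎

### C. Integrating the order

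**Theorem 4** (restated from Section II). *If all $\rho_y\ge I/R$, $u,b>0$ and $u'=u+8Lb\le\frac12$, then (4) holds.*

*Proof.* Put $\gamma=2Lb$ and $\lambda=3L/(2b)$. Then $u'=u+4\gamma$, $b\le\frac1{16}$ and $\lambda b^2/2\le\gamma$.

Evaluate Lemma 6 in the vector $\xi$ of Lemma 7, for which $\langle\xi,(\log\Delta)\xi\rangle=\partial_\beta\psi$. At every point $(v,\beta)$ with $0<v\le\frac12$ and $|\beta|\le b$, we get
$$\partial_\beta\psi-\lambda\beta\,\partial_u\psi\ge h(v+\gamma)-2.\tag{13}$$
If also $v\ge\gamma$, we get
$$\partial_\beta\psi+\lambda\beta\,\partial_u\psi\le h(v-\gamma)+2.\tag{14}$$

Follow the curve $v=u+\lambda(b^2-\beta^2)/2$ for $\beta\in[-b,0]$. The left side of (13) is the derivative of $\psi$ along this curve, and $v+\gamma\le u+2\gamma$. Since $\psi(\cdot,0)=0$,
$$-\psi(u,-b)\ge b\big(h(u+2\gamma)-2\big).$$
Next follow $v=u'-\lambda(b^2-\beta^2)/2$ for $\beta\in[0,b]$. Here $v-\gamma\ge u+2\gamma$, so (14) gives
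$$\psi(u',b)\le b\big(h(u+2\gamma)+2\big).$$
Together these give $\psi(u',b)\le-\psi(u,-b)+4b$, which is (4). ∎

## V. The window for arbitrary ensembles

### A. From a Rényi bound to a measurement

Classically, one would now shortlist the plausible hypotheses and separate them using fresh samples. Quantum tests for different hypotheses need not commute, so we truncate the Gram matrix instead.

**Lemma 8.** *Let $a_1,\dots,a_n$ be positive semidefinite matrices whose sum $\sigma$ has trace one. Let $0<b\le\frac12$ and $0<\epsilon\le\frac12$, and put $E=\log(1/\epsilon)$. Suppose that*
$$\sum_x\operatorname{tr}a_x^{1-b}\sigma^b\le e^{8E}.$$
*Then for $s=\lceil19\,t_{\rm rel}E/b\rceil$, the PGM for the weighted states $a_x\otimes\rho_x^{\otimes s}$ has error at most $\epsilon/2$.*

*Proof.* Put $\Lambda=e^{16E/b}$. Let $\Pi_x$ project onto the positive part of $a_x-\sigma/\Lambda$. Let $\Pi$ be the spectral projection of $\sum_x\Pi_x$ on $[0,\Lambda]$, and set $F_x=\Pi\Pi_x$. Then
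$$\sum_xF_xF_x^\dagger\le\Lambda I,\qquad I-\Pi\le\Lambda^{-1}\sum_x\Pi_x.$$
The two terms in $I-F_x=(I-\Pi)+\Pi(I-\Pi_x)$ have orthogonal ranges. By (7),
$$\sum_x\|(I-F_x)\sqrt{a_x}\|_2^2\le\sum_x\big(\Lambda^{-1}\operatorname{tr}\sigma\Pi_x+\operatorname{tr}a_x(I-\Pi_x)\big)\le\Lambda^{-b}e^{8E}=\epsilon^8.$$

Write $r_x=\rho_x^{\otimes s}$. Let $G$ and $G'$ be the Gram matrices of the factors $\sqrt{a_x}\otimes\sqrt{r_x}$ and $F_x\sqrt{a_x}\otimes\sqrt{r_x}$, respectively. Both rows of factors have Hilbert–Schmidt norm at most one, so Hölder's inequality gives $\|G-G'\|_1\le2\epsilon^4$.

Let $\mathcal D$ be the block-diagonal part of $G'$, and let $\Theta=\bigoplus_xa_x\otimes r_x$. Then $G'-\mathcal D=\Theta^{1/4}Y\Theta^{1/4}$, where $Y_{xx}=0$ and
$$Y_{xy}=a_x^{1/4}F_x^\dagger F_ya_y^{1/4}\otimes r_x^{1/4}r_y^{1/4}\qquad(x\ne y).$$
We have $\operatorname{tr}\Theta=1$ and $\|r_x^{1/4}r_y^{1/4}\|_2^2\le\mu^s$. Hence
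$$\|G'-\mathcal D\|_1^2\le\|Y\|_2^2\le\mu^s\Big\|\sum_xF_x\sqrt{a_x}F_x^\dagger\Big\|_2^2\le\mu^s\Lambda\sum_x\|\sqrt{a_x}F_x^\dagger\|_2^2\le\mu^s\Lambda.$$
Finally, $\mu^s\Lambda\le e^{-3E/b}\le\epsilon^6$. By (6), the error is at most $2\epsilon^4+\epsilon^3\le\epsilon/2$. ∎

### B. The Gaussian window

**Theorem 1** (restated from Section II). *Every finite family of distinct states satisfies (1) for all $\epsilon\in(0,\frac12]$.*

*Proof.* Put $E=\log(1/\epsilon)$ and fix an arbitrary prior $q$.

*Very small errors.* Suppose $E\ge\log n$. Apply Lemma 8 to the scalars $a_x=q_x$ with $b=\frac12$, using $\sum_x\sqrt{q_x}\le\sqrt n$. By minimax,
$$k_{\rm wc}(\epsilon)\le\lceil38\,t_{\rm rel}E\rceil,\tag{15}$$
which implies (1). From now on assume $E<\log n$.

*Parameters.* The matrices $\sqrt{\rho_x}$ are unit vectors in $\mathbb R^{d^2}$ at mutual distance at least $\sqrt{2/t_{\rm rel}}$. Comparing volumes gives $n\le(1+\sqrt{2t_{\rm rel}})^{d^2}$, so $\log n\le2d^2t_{\rm rel}$. Also, (15) gives $k_{\rm wc}(1-\epsilon)\le k_{\rm wc}(1/n)\le\lceil38\,t_{\rm rel}\log n\rceil$.

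For a constant $C_0\ge1$, set
$$t=k_{\rm wc}(1-\epsilon)+\lceil C_0t_*E\rceil,\qquad T=4t,\qquad R=dT,\qquad L=\log(16RT).$$
The preceding bounds give $t=O(C_0(d\,t_{\rm rel})^3)$. Therefore $t_{\rm rel}L=O((1+\log C_0)t_*)$. Fix $C_0$ so large that $t\ge1024\,t_{\rm rel}LE$, and put
$$w=\sqrt{t\,t_{\rm rel}LE},\qquad b=\frac w{Lt},\qquad u=\frac14,\qquad u'=u+8Lb\le\frac12.$$
Form $\rho_{x,u}$ and $\sigma_u$ from the slightly depolarized states
$$\tilde\rho_x=(1-1/T)\rho_x+I/(dT)\ge I/R.$$

*Using the small success probability.* At rate $u$, the number of unerased sites is binomial with mean and median $t$. Moreover $\tilde\rho_x^{\otimes t}\ge\frac34\rho_x^{\otimes t}$ and $p_{\rm wc}(t)\ge\epsilon$. So some measurement satisfies $\operatorname{tr}M_x\rho_{x,u}\ge\epsilon/3$ for all $x$.

The numbers $m_x=\operatorname{tr}M_x\sigma_u$ sum to one. Data processing gives
$$e^{bD_{1+b}(\rho_{x,u}\|\sigma_u)}\ge(\epsilon/3)^{1+b}m_x^{-b}.$$
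Put $a_x=q_x\rho_{x,u'}$. Theorem 4 and Hölder's inequality yield
$$\sum_x\operatorname{tr}a_x^{1-b}\sigma_{u'}^b\le e^{4b}(3/\epsilon)^{1+b}\sum_xq_x^{1-b}m_x^b\le e^2(3/\epsilon)^{3/2}\le e^{8E}.$$

*Counting copies.* By Lemma 8, the state $\rho_{x,u'}$ together with $\lceil19w\rceil$ further copies of $\rho_x$ allows average error at most $\epsilon/2$.

To prepare $\rho_{x,u'}$, sample the erasure pattern and depolarize one copy of $\rho_x$ for each unerased site. By Hoeffding's inequality, $\lceil Tu'+\sqrt{TE}\rceil$ copies suffice except with probability $e^{-2E}\le\epsilon/2$.

Since $Tu'=t+32w$, at most $t+55w$ copies give average error at most $\epsilon$. This number does not depend on $q$, so minimax gives $k_{\rm wc}(\epsilon)\le t+55w$. Thus
$$\sqrt{k_{\rm wc}(\epsilon)}\le\sqrt t+28\sqrt{t_{\rm rel}LE}\le\sqrt{k_{\rm wc}(1-\epsilon)}+C\sqrt{t_*E}.\qquad∎$$

*Remark.* Without symmetry, the theorem fails for average error. Take a GU ensemble with $k\gg t_*$, and adjoin the states $\rho_x^{\otimes2}$ on an orthogonal subspace. This changes $t_*$ by a bounded factor. Under the uniform prior, the success probability now jumps once near $k/2$ and again near $k$.

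### C. Dobrushin coefficients and large families

*Proof of Corollary 2.* Cutoff is immediate from (1). For the formula, we first show that
$$\eta_s\ge1-\sqrt{p_{\rm wc}(s)}.\tag{16}$$
Let $q$ be a least favorable prior for $s$ copies, and put $Y=|\sqrt q\rangle\langle\sqrt q|-\operatorname{diag}(q)$. Then $\|Y\|_1\le2$ and $\Phi_s(Y)=G-\mathcal D$, where $G$ is the weighted Gram matrix and $\mathcal D$ is its block-diagonal part. By Powers–Størmer, Cauchy–Schwarz and (5),
$$\|G-\mathcal D\|_1\ge2-2\operatorname{tr}\sqrt G\sqrt{\mathcal D}\ge2-2\sqrt{p_{\rm PGM}}.$$
This proves (16).

Fix $\theta\in(0,1)$, and let $s_-=\lfloor(1-\theta)k\rfloor$ and $s_+=\lceil(1+\theta)k\rceil$. By (2), (8) and (16), $\eta_{s_-}\to1$ and $\eta_{s_+}\to0$. For $s\le s_-$, the bound $\eta_{s_-}\le\eta_s^{\lfloor s_-/s\rfloor}$ gives
$$\frac{1-\eta_s}s\le\frac{2\log(1/\eta_{s_-})}{s_-}=o(1/k).$$
For $s>s_-$ the same ratio is at most $1/s_-$. Hence, eventually,
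$$\frac{1-o(1)}{s_+}\le1-\tilde\kappa_{\rm gen}\le\frac1{s_-}.$$
Now let $\theta\to0$. For GU pure states we may take $q$ uniform. Then $Y$ lies in the Hecke algebra, and the same proof applies to $\kappa_{\rm gen}$. ∎

**Corollary 9.** *If $t_{\rm rel}=O(1)$ and $\log n/\log^2d\to\infty$, then the conclusions of Corollary 2 hold.*

*Proof.* Since $\rho_x^{\otimes t}\le I$, we have $p_{\rm wc}(t)\le d^t/n$. Therefore $k\ge\log(n/2)/\log d\gg t_*$. ∎

*Example.* Consider phase states of fixed degree $\ell\ge3$ in $m$ variables over a fixed prime field, or generalized Boolean phase states with a fixed even modulus. The estimates of [1] give $t_{\rm rel}=O(1)$ and $k=\Theta(m^{\ell-1})$. The window is therefore $O_\epsilon(m^{\ell/2})$. With at most $(1-\theta)k$ copies, the success probability is at most $2\exp(-\Omega(\theta^2m^{\ell-2}))$. Corollary 9 also covers arbitrary subfamilies of size $2^{\omega(m^2)}$, which need not have any group structure.

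## VI. Phase states attaining the window

The construction mixes frequent steps that carry little entropy with rare steps that carry about $m$ bits. The frequent steps fix the relaxation time, and the rare ones create the fluctuations. Destroying cutoff by rare large steps is an idea of Pak [19, Chapter 18]. Our analysis uses the entropic method for random Cayley graphs [20] and the leftover hash argument [21].

**Theorem 3** (restated from Section II). *For $B_0\le B\le2^m$ and $1\le\tau\le2^m$, some GU pure state ensemble has $\log d=\Theta(m)$, $t_{\rm rel}=\Theta(\tau)$ and $k=\Theta(Bt_*)$, and satisfies (3) for all $\epsilon\in[e^{-cB},\epsilon_0]$.*

*Proof.* We take $B_0$ large, which also makes $m$ large.

*The ensemble.* Let $\mathcal X=\{0\}\sqcup\mathcal X_1\sqcup\mathcal X_2$, with
$$n_1=|\mathcal X_1|=200mB,\qquad n_2=|\mathcal X_2|=2^mB.$$
Thus $\log d=\Theta(m)$. Let $\nu$ spread mass $1/(4\tau)$ uniformly on $\mathcal X_1$ and mass $1/(4\tau m)$ uniformly on $\mathcal X_2$, with the rest at $0$. Put $k_0=4\tau mB$.

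For $\lambda\in[\frac12,\frac32]$, draw $N\sim{\rm Poisson}(\lambda k_0)$ samples from $\nu$. Let $V_x$ be the parity of the number of occurrences of $x\ne0$. These bits are independent. Their means on $\mathcal X_1$ and $\mathcal X_2$ are
$$\pi_1=\tfrac12(1-e^{-\lambda/100}),\qquad\pi_2=\tfrac12(1-e^{-\lambda2^{1-m}}).$$
Let $P^\lambda$ be the law of $V$, and let $H(\lambda)$ be its entropy in bits. With $\ell_i=\log_2((1-\pi_i)/\pi_i)$, direct estimates give
$$0<\ell_1\le9,\qquad m/2\le\ell_2\le2m,\qquad B/4\le n_2\pi_2\le2B,$$
$$0\le H'(\lambda)=\sum_in_i\ell_i\pi_i'\le11mB,\qquad r:=\lceil H(1)\rceil\le11mB.$$
Set $\phi(0)=0$, and choose all other $\phi(x)\in\mathbb F_2^r$ independently and uniformly. We use the states (9). The position of the walk is $\sum_xV_x\phi(x)$.

*Relaxation time.* By Hoeffding's inequality, except with probability $2^re^{-n_1/8}\le\frac14$, every $z\ne0$ has $z\cdot\phi(x)=1$ on at least a quarter of $\mathcal X_1$. In that case,
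$$1-\frac1\tau\le\langle\psi_0|\psi_z\rangle=1-2\nu\{x:z\cdot\phi(x)=1\}\le1-\frac1{8\tau}.$$
So the states are distinct, $t_{\rm rel}=\Theta(\tau)$ and $t_*=\Theta(\tau m)$.

*Fluctuations of the information.* Let $W_i\sim{\rm Bin}(n_i,\pi_i)$ be the weight of $V$ on $\mathcal X_i$. Then
$$I_\lambda:=-\log_2P^\lambda(V)=H(\lambda)+\sum_{i=1}^2\ell_i(W_i-\mathbb EW_i).$$
Fix an integer $1\le j\le\sqrt B/480$, and put
$$\lambda_\pm=1\pm j/\sqrt B,\qquad a=jm\sqrt B,\qquad w=j\sqrt{\tau mk_0}.$$
Then $\lambda_\pm k_0=k_0\pm2w$, $a\ge480j^2m$ and $|H(\lambda_\pm)-r|\le12a$.

By Chebyshev's inequality, $\ell_1|W_1-\mathbb EW_1|\le16a$ with probability at least $\frac12$. Independently, by (11), $W_2$ deviates from its mean by at least $60j\sqrt B$ in either prescribed direction with probability $e^{-O(j^2)}$. Such a deviation changes $I_\lambda$ by at least $30a$. Hence, with $\alpha=e^{-C_1j^2}$,
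$$\Pr[I_{\lambda_+}\le r-2a]\ge\alpha,\qquad\Pr[I_{\lambda_-}\ge r+2a]\ge\alpha.\tag{17}$$

Let $P_t$ be the law of $V$ given $N=t$. The Chernoff bound shows that $N$ deviates from its mean by at least $w$ in a given direction with probability at most $e^{-w^2/(4k_0)}\le e^{-j^2m/4}$. Since $m$ is large and $k_0\le4m4^m$,
$$e^{-j^2m/4}+k_02^{-a}\le\alpha/2,\qquad2^{-a/4}\le\alpha/4.\tag{18}$$

*Failure above $k_0$.* The set $\mathcal S_+=\{v:P^{\lambda_+}(v)\ge2^{-r+2a}\}$ has at most $2^{r-2a}$ elements. By (17) and (18), some $t\ge k_0+w$ satisfies $P_t(\mathcal S_+)\ge\alpha/2$. Considering the image of $\mathcal S_+$ in $\mathbb F_2^r$ gives
$$\delta_t\ge\alpha/2-2^{-2a}\ge\alpha/4$$
for every choice of $\phi$.

*Success below $k_0$.* Let $\mathcal S_-=\{v:P^{\lambda_-}(v)\le2^{-r-2a}\}$. By (17) and (18), some $t\le k_0-w$ satisfies both $\Pr[N=t]\ge2^{-a}$ and $\alpha':=P_t(\mathcal S_-)\ge\alpha/2$. This $t$ does not depend on $\phi$, and $P_t(v)\le2^{-r-a}$ on $\mathcal S_-$.

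Let $f$ be the image in $\mathbb F_2^r$ of the restriction of $P_t$ to $\mathcal S_-$, and let $U$ be the uniform law. Two distinct vectors have the same image with probability $2^{-r}$. Therefore
$$\mathbb E_\phi\|f-\alpha'U\|_1^2\le2^r\sum_{v\in\mathcal S_-}P_t(v)^2\le2^{-a}.$$
By Markov's inequality and a union bound, with probability at least $\frac34$ we have $\|f-\alpha'U\|_1\le2^{-a/4}$ for all $j$. In that case,
$$1-\delta_t\ge\sum_z\min\{f(z),\alpha'U(z)\}\ge\alpha'-2^{-a/4}\ge\alpha/4.$$

*The window.* Fix $\phi$ for which both random events hold. By (10), whenever $\epsilon\le e^{-C_2j^2}$ we have $k_{\min}(\epsilon)\ge k_0+w$ and $k_{\min}(1-\epsilon)\le k_0-w$. Thus
$$\min\Big\{\sqrt{k_{\min}(\epsilon)}-\sqrt{k_0},\ \sqrt{k_0}-\sqrt{k_{\min}(1-\epsilon)}\Big\}\ge\tfrac j3\sqrt{\tau m}.\tag{19}$$
For $j=1$ and $\epsilon=e^{-C_2}$, both $k_0$ and $k$ lie between $k_{\min}(1-\epsilon)$ and $k_{\min}(\epsilon)$. Theorem 1 then gives $|\sqrt k-\sqrt{k_0}|\le C_3\sqrt{\tau m}$. In particular $k=\Theta(k_0)=\Theta(Bt_*)$ when $B_0$ is large.

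Finally, take $j=\lfloor\sqrt{\log(1/\epsilon)/C_2}\rfloor$. For small enough $c$ and $\epsilon_0$, this lies between $\max\{1,6C_3\}$ and $\sqrt B/480$ whenever $\epsilon\in[e^{-cB},\epsilon_0]$. Then (19) implies (3). Enlarge $B_0$ so that $e^{-cB_0}\le\epsilon_0$. ∎

*Remark.* The order $\log^2d$ in Corollary 9 is also optimal. Take $\tau=1$ and a large fixed $B$, and tensor this ensemble with the ensemble of all graph states on $m$ vertices. By [1], the graph is identified with error $o(1)$ from $O(m)$ copies, which is fewer than $k$. The product ensemble has $t_{\rm rel}=O(1)$ and $\log n=\Theta(\log^2d)$, and it has no cutoff.

## VII. Conclusion

For every ensemble, the worst-case success probability passes from near zero to near one within $O_\epsilon(\sqrt{kt_*}+t_*)$ copies, with tails bounded by (2). When $k\gg t_*$, the $\Theta_\epsilon$ Dobrushin estimates of [1] become asymptotic equalities. The examples of Section VI show that neither this condition nor the window can be improved in general.

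Those examples have $t_{\rm rel}$ polynomially bounded in $d$, so that $t_*=\Theta(t_{\rm rel}\log d)$. We do not claim optimality when $t_{\rm rel}$ is superpolynomial in $d$, and we leave open whether (1) always holds with $t_{\rm rel}\log d$ in place of $t_*$.
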